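# Sharp thresholds for the collapse of M-stationarity in mathematical programs with semidefinite cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Ding, Sun and Ye derived Mordukhovich (M-) and Clarke (C-) stationary conditions for mathematical programs with semidefinite cone complementarity constraints. We study when these conditions collapse, that is, say no more than weak stationarity. Let $k\ge1$ be the dimension of the common kernel of the two complementary matrices. We first prove that M-stationarity collapses for every problem with fewer than $2k$ variables, and that this bound is sharp. We then classify the Jordan algebras of symmetric matrices on which it collapses for all data. For constraints merged into one block diagonal constraint, this happens exactly when at least three blocks contribute to the kernel and none contributes more than half of it. In particular, the optimality condition obtained by writing a vector complementarity constraint with diagonal matrices is weak stationarity for $k\ge3$. We also compute it for $k=2$. Finally we prove a lower bound, sharp up to closure, for all necessary conditions that restrict the kernel blocks of the multipliers in a congruence invariant way. For $k\ge2$, none of them implies the classical C-stationary condition on diagonal problems.

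## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$ with the trace inner product, and let $\mathcal S^n_+$ and $\mathcal S^n_-$ be its two semidefinite cones. We consider the problem

$$
\text{(SDCMPCC)}\qquad \min f(z)\quad\text{s.t.}\quad h(z)=0,\quad -g(z)\in\mathcal Q,\quad \mathcal S^n_+\ni G(z)\perp H(z)\in\mathcal S^n_- . \tag{1}
$$

Here $z$ ranges over a Euclidean space $Z$, all mappings are continuously differentiable, and $\mathcal Q$ is a symmetric cone.

Ding, Sun and Ye [2] computed the proximal and limiting normal cones of the complementarity set and obtained strong, M- and C-stationary conditions for (1). At a feasible point $\bar z$ these share a common part, called weak (W-) stationarity. They differ only in a restriction on the multipliers over the kernel of $G(\bar z)+H(\bar z)$, whose dimension we denote by $k$. When multipliers are not unique, this restriction may exclude no point at all. We then say that the condition *collapses*. The following situations motivate our study.

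**Vector complementarity constraints.** A mathematical program with vector complementarity constraints (MPCC) takes the form (1) when its constraint functions are placed on the diagonals of two matrices. In [2, Sect. 8] this reformulation is proposed as a source of new optimality conditions, and an example with $k=2$ shows that they can be weaker than the classical ones. We determine them exactly (Theorem 6.1). The M-stationary condition is an explicit sign condition for $k=2$, and is weak stationarity for every $k\ge3$.

**Structured matrix constraints.** In semidefinite programming one routinely merges several constraints into a block diagonal one, or replaces a Hermitian matrix by a real matrix of twice the order. The data then lie in a Jordan algebra, as in [9]. We classify the Jordan algebras on which M-stationarity collapses for all data (Theorem 5.1). There are exactly two obstructions. It follows that the real form of a Hermitian constraint always causes a collapse. Merging constraints with kernel dimensions $b_1,\dots,b_m$ does so for all data exactly when at least three $b_i$ are positive and $\max_i b_i\le k/2$.

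**Problems with few variables.** The collapse needs no structure when the number of variables is small. M-stationarity collapses whenever $\dim Z<2k$, and C-stationarity whenever $\dim Z\le k(k+1)/2$. Both bounds are sharp for every $k\ge1$ (Theorem 4.1).

One may hope to avoid the loss by replacing the limiting normal cone with a better set of multipliers. For MPCC, Harder [6] has found necessary conditions stronger than M-stationarity. We show how far such a replacement can go in the matrix case. Suppose that $k\ge2$ and that the new condition is invariant under congruence, as the constraint and the conditions of [2] are. Then on diagonal problems it accepts all strictly signed multipliers of one of the two extreme branches, and this bound is attained up to closure (Theorem 7.1). For $k\ge5$, every orthogonally invariant condition that accepts the diagonal M-multipliers collapses completely on diagonal problems (Theorem 7.2).

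The closest earlier results are the example in [2] and a similar observation of Ye and Zhou [14] for second-order cones. The theory of (1) has since been developed in the directions of constraint qualifications [13], second order conditions [8] and algorithms [7,10]. Hou, Peng and Ding [7, Remark 2.10] note that off-diagonal multipliers can destroy linear independence for diagonal data. We know of no earlier criterion for the collapse, and no earlier lower bound of the kind in Sect. 7. Our results leave the theorems of [2] intact; they measure the strength of their conclusions.

Section 2 contains the preliminaries. In Sect. 3 we construct linear subspaces of the limiting normal cone. Sections 4 and 5 use them for problems with few variables and for Jordan algebras. Section 6 treats MPCC, and Sect. 7 gives the lower bounds. Three auxiliary proofs are in the Appendix.

## 2 Preliminaries and preliminary results

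We use the following notation.

- $e_1,e_2,\dots$ are the coordinate vectors and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise.
- $\operatorname{diag}U$ is the diagonal of $U$, and $\operatorname{Diag}$ builds a diagonal or block diagonal matrix.
- $n_+(U)$ is the number of positive eigenvalues of $U$.
- For a subspace $F\subseteq\mathbb R^k$, $\mathcal S(F)$ is the space of matrices in $\mathcal S^k$ with range in $F$.

### 2.1 Background in variational analysis

A vector $\zeta$ is a proximal normal to a closed set $\Omega$ at $\bar x$ if, for some $M>0$, one has $\langle\zeta,x-\bar x\rangle\le M\|x-\bar x\|^2$ on $\Omega$. The limiting normal cone $N_\Omega(\bar x)$ consists of the limits of proximal normals at points tending to $\bar x$. Put

$$
\Omega_k=\{(X,Y)\in\mathcal S^k_+\times\mathcal S^k_-:XY=0\},\qquad
\mathcal M_k=N_{\Omega_k}(0,0),\qquad
\mathcal C_k=\{(U,V):\langle U,V\rangle\le0\}.
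$$

Every $A\in\mathcal S^n$ equals $X+Y$ for a unique $(X,Y)\in\Omega_n$. Write $A=P\operatorname{Diag}(\lambda)P^\top$ with $P$ orthogonal. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues, and set $\widetilde U=P^\top UP$. Consider the equations

$$
\widetilde U_{\alpha\alpha}=0,\quad \widetilde U_{\alpha\beta}=0,\quad
\widetilde V_{\beta\gamma}=0,\quad \widetilde V_{\gamma\gamma}=0,\quad
\lambda_i\widetilde U_{ij}=\lambda_j\widetilde V_{ij}\ \ (i\in\alpha,\ j\in\gamma). \tag{2}
$$

**Theorem 2.1** ([2, Proposition 3.2 and Theorem 3.1]) *A pair $(U,V)$ is a proximal normal to $\Omega_n$ at $(X,Y)$ if and only if (2) holds and $\widetilde U_{\beta\beta}\preceq0\preceq\widetilde V_{\beta\beta}$. It is a limiting normal if and only if (2) holds and $(\widetilde U_{\beta\beta},\widetilde V_{\beta\beta})\in\mathcal M_{|\beta|}$.*

Since $\Omega_k$ is a cone, $\mathcal M_k$ is the closure of the set of all its proximal normals. In particular it contains the limiting normals at every point.

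An invertible matrix $B$ acts on pairs by the *congruence*

$$
B\cdot(X,Y)=(BXB^\top,\;B^{-\top}YB^{-1}). \tag{3}
$$

This linear isomorphism preserves $\Omega_k$, and it transforms normals by the action of $B^{-\top}$. Hence $\mathcal M_k$ is invariant under (3). So is $\mathcal C_k$.

**Proposition 2.1** *If $(U,V)\in\mathcal M_k$, then all eigenvalues of $VU$ are real and nonpositive, and $n_+(U)+n_+(V)\le k$.*

*Proof* Both properties are preserved by limits and congruences. It therefore suffices to consider proximal normals for $A=\operatorname{Diag}(I,0,-I)$. These have the form

$$
U=\begin{bmatrix}0&0&K\\0&U'&*\\K^\top&*&*\end{bmatrix},\qquad
V=\begin{bmatrix}*&*&-K\\ *&V'&0\\-K^\top&0&0\end{bmatrix},\qquad U'\preceq0\preceq V'.
$$

The product $VU$ is block upper triangular. Its diagonal blocks $-KK^\top$, $V'U'$ and $-K^\top K$ have real nonpositive spectrum. Moreover, $U$ is negative semidefinite on the coordinates $\alpha\cup\beta$, and $V_{\gamma\gamma}=0$. Thus $n_+(U)\le|\gamma|$ and $n_+(V)\le k-|\gamma|$. □

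### 2.2 Multiplier rules

At a feasible point $\bar z$ of (1) we use the notation above with $A=G(\bar z)+H(\bar z)$ and $k=|\beta|$.

**Definition 2.1** A *W-multiplier* is a tuple $(\lambda^h,\lambda^g,\Gamma^G,\Gamma^H)$ such that $(\Gamma^G,\Gamma^H)$ satisfies (2), $\lambda^g\in\mathcal Q$, $\langle\lambda^g,g(\bar z)\rangle=0$, and

$$
\nabla f(\bar z)+h'(\bar z)^*\lambda^h+g'(\bar z)^*\lambda^g+G'(\bar z)^*\Gamma^G+H'(\bar z)^*\Gamma^H=0. \tag{4}
$$

The point $\bar z$ is *W-stationary* if it has a W-multiplier.

This is the notion of W-stationarity in [7, Definition 2.3].

**Definition 2.2** A *rule* of order $k$ is a set $\mathcal K\subseteq\mathcal S^k\times\mathcal S^k$ that is invariant under (3) for orthogonal $B$. The point $\bar z$ is *$\mathcal K$-stationary* if some W-multiplier satisfies $(\widetilde\Gamma^G_{\beta\beta},\widetilde\Gamma^H_{\beta\beta})\in\mathcal K$.

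Orthogonal invariance makes this independent of the choice of eigenvectors. The rules $\mathcal M_k\subseteq\mathcal C_k$ give the M- and C-stationary conditions of [2]. A *singular* M- or C-multiplier is a nonzero solution of the corresponding system with $\nabla f(\bar z)$ deleted.

**Definition 2.3** A rule $\mathcal K$ *collapses on* a subspace $\mathcal D\subseteq\mathcal S^k\times\mathcal S^k$ if $\mathcal K+\mathcal D^\perp=\mathcal S^k\times\mathcal S^k$.

Let $P_\beta$ consist of the columns of $P$ indexed by $\beta$. The subspace relevant to (1) is

$$
\mathcal D(\bar z)=\big\{\big(P_\beta^\top(G'(\bar z)d)P_\beta,\;P_\beta^\top(H'(\bar z)d)P_\beta\big):h'(\bar z)d=0\big\}.
$$

**Proposition 2.2** *A rule $\mathcal K$ collapses on $\mathcal D$ if and only if, in every SDCMPCC, every W-stationary point with $|\beta|=k$ and $\mathcal D(\bar z)\subseteq\mathcal D$ is $\mathcal K$-stationary.*

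*Proof* Let $(\Delta^G,\Delta^H)\in\mathcal D^\perp$, and add $(P_\beta\Delta^GP_\beta^\top,P_\beta\Delta^HP_\beta^\top)$ to $(\Gamma^G,\Gamma^H)$. This preserves (2). It changes the left side of (4) by a vector orthogonal to $\ker h'(\bar z)$, which a change of $\lambda^h$ cancels. So the $\beta\beta$ blocks of a W-multiplier can be moved by any element of $\mathcal D^\perp$. This proves one direction.

Conversely, fix $(U,V)$, take $Z=\mathcal D$, and minimize $-\langle U,X\rangle-\langle V,Y\rangle$ subject to $(X,Y)\in\Omega_k$. At the origin, with $P=I$, the W-multipliers form the set $(U,V)+\mathcal D^\perp$. If the origin is $\mathcal K$-stationary, this set meets $\mathcal K$. □

### 2.3 Background in Jordan algebras

By a *Jordan algebra* we mean a subspace $\mathcal L\subseteq\mathcal S^k$ that is closed under squaring. It need not contain $I$. We use only the following part of the classical structure theory.

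**Proposition 2.3** *For every Jordan algebra $\mathcal L$ there is an orthogonal decomposition $\mathbb R^k=F_0\oplus F_1\oplus\dots\oplus F_m$, with $m\ge0$ and $F_i\ne\{0\}$ for $i\ge1$, such that*

$$
\mathcal L=\mathcal L_0\oplus\mathcal S(F_1)\oplus\dots\oplus\mathcal S(F_m)
$$

*and $\mathcal L_0\subseteq\mathcal S(F_0)$ contains no matrix of rank one. If $\dim F_0\ge2$, there are orthonormal $r,r'\in F_0$ with*

$$
r^\top Xr'=0,\qquad r^\top Xr=r'^\top Xr'\qquad\text{for all }X\in\mathcal L. \tag{5}
$$

*Proof* See the Appendix. □

## 3 Subspaces of the limiting normal cone

Call a subspace $\mathcal T\subseteq\mathcal S^k\times\mathcal S^k$ *admissible* if $\mathcal T^\perp\subseteq\mathcal M_k$. Congruences preserve admissibility. Since $(\mathcal T\cap\mathcal D)^\perp=\mathcal T^\perp+\mathcal D^\perp$, we have

$$
\mathcal T\text{ admissible and }\mathcal T\cap\mathcal D=\{0\}\quad\Longrightarrow\quad\mathcal M_k\text{ collapses on }\mathcal D. \tag{6}
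$$

We construct two families of admissible subspaces. Order the set $\mathcal I_k=\{(i,j):1\le i\le j\le k\}$ componentwise. A subset is a *lower set* if it contains everything below each of its elements. Upper sets are defined similarly.

**Proposition 3.1** *For every lower set $J\subseteq\mathcal I_k$, the subspace*

$$
\mathcal T_J=\{(X,Y):X_{ij}=0\text{ on }\mathcal I_k\setminus J,\ \ Y_{ij}=0\text{ on }J\}
$$

*is admissible.*

*Proof* We use induction on $k$, the case $k=0$ being trivial. A pair $(U,V)\in\mathcal T_J^\perp$ has $U_{ij}=0$ on $J$ and $V_{ij}=0$ on $\mathcal I_k\setminus J$.

If $(1,k)\in J$, the first row of $U$ vanishes, so (2) holds for $A=\operatorname{Diag}(1,0,\dots,0)$. Otherwise the last column of $V$ vanishes, so (2) holds for $A=\operatorname{Diag}(0,\dots,0,-1)$. In both cases the $\beta\beta$ blocks lie in $\mathcal M_{k-1}$ by induction, and Theorem 2.1 applies. □

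**Proposition 3.2** *Let $k\ge2$, let $[\,p\ \ q\ \ R\,]$ be an orthogonal matrix with first two columns $p,q$, and let $w\in\operatorname{range}R$. Put*

$$
x=p+q+w,\qquad y=p-q,\qquad S=R-\tfrac12(p+q)w^\top R.
$$

*If $\mathcal T'$ is admissible of order $k-2$, then the following subspace is admissible:*

$$
\mathcal T=\{(X,Y):Xy=\tau x\text{ and }Yx=\tau y\text{ for some }\tau\in\mathbb R,\ \ (S^\top XS,R^\top YR)\in\mathcal T'\}. \tag{7}
$$

*Proof* Let $A=\operatorname{Diag}(1,0,\dots,0,-1)$ and

$$
\mathcal T_0=\{(X,Y):Xe_k=\tau e_1\text{ and }Ye_1=\tau e_k\text{ for some }\tau,\ \ (X_{\beta\beta},Y_{\beta\beta})\in\mathcal T'\}.
$$

Its orthogonal complement consists of the pairs that satisfy (2) and have $\beta\beta$ blocks in $\mathcal T'^\perp$. By Theorem 2.1, $\mathcal T_0$ is admissible. For $B=[\,x\ \ R\ \ y/2\,]$, multiplication shows that $B^{-\top}=[\,(p+q)/2\ \ S\ \ y\,]$. Hence $\mathcal T=B\cdot\mathcal T_0$. □

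## 4 Collapse for problems with few variables

We move an arbitrary subspace by congruences until, in the limit, it is spanned by coordinate matrices. This device is familiar from generic initial ideals, and it was applied to spaces of nilpotent matrices in [3]. It rests on Borel's fixed point theorem [1, Theorem 10.4]: a connected solvable linear algebraic group over $\mathbb C$ acting on a nonempty projective variety has a fixed point.

**Theorem 4.1** *Let $k\ge1$.*

(i) *$\mathcal M_k$ collapses on every subspace of dimension less than $2k$. It fails to collapse on some subspace of dimension $2k$.*

(ii) *$\mathcal C_k$ collapses on every subspace of dimension at most $k(k+1)/2$. It fails to collapse on some subspace of dimension $k(k+1)/2+1$.*

*Proof* (i) Let $\dim\mathcal D<2k$. Formula (3) defines an action of $GL_k(\mathbb C)$ on pairs of complex symmetric matrices. The Zariski closure of the orbit of the complexification $\mathcal D_{\mathbb C}$ in the Grassmannian is an invariant projective variety. It therefore contains a subspace $\mathcal D_0$ fixed by all invertible lower triangular matrices.

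Put $E_{ij}=e_ie_j^\top+e_je_i^\top$. The matrix $\operatorname{Diag}(t)$ multiplies $(E_{ij},0)$ by $t_it_j$ and $(0,E_{ij})$ by $(t_it_j)^{-1}$. These characters are all distinct. Hence there are $J_1,J_2\subseteq\mathcal I_k$ such that

$$
\mathcal D_0=\operatorname{span}\{E_{ij}:(i,j)\in J_1\}\times\operatorname{span}\{E_{ij}:(i,j)\in J_2\}.
$$

For $B=I+e_{i+1}e_i^\top$, the matrix $BE_{ij}B^\top$ has a nonzero $E_{i+1,j}$ component, and $B^{-\top}E_{i+1,j}B^{-1}$ has a nonzero $E_{ij}$ component. Thus $J_1$ is an upper set and $J_2$ is a lower set.

Suppose that $(i,j)\in J_1\cap J_2$. Then $J_2$ contains a pair with each index sum from $2$ to $i+j$, and $J_1$ contains a pair with each index sum from $i+j$ to $2k$. This gives

$$
\dim\mathcal D=|J_2|+|J_1|\ge(i+j-1)+(2k-i-j+1)=2k,
$$

a contradiction. So $J_1\cap J_2=\emptyset$, and $\mathcal D_0$ meets $(\mathcal T_{J_2})_{\mathbb C}$ only at zero.

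Having trivial intersection with a fixed subspace is a Zariski open condition. It therefore holds for $B\cdot\mathcal D_{\mathbb C}$ with some complex $B$. It is witnessed by a nonzero minor, which is a polynomial in the entries of $B$ and in $1/\det B$. Such a function cannot vanish on all of $GL_k(\mathbb R)$, so $B$ can be chosen real. Now apply (6) to $\mathcal T=B^{-1}\cdot\mathcal T_{J_2}$.

For sharpness, let $\mathcal D^\perp=\{(U,V):Ue_1=Ve_1=0\}$, so that $\dim\mathcal D=2k$. Every pair in $(I,I)+\mathcal D^\perp$ satisfies $VUe_1=e_1$. By Proposition 2.1, none belongs to $\mathcal M_k$.

(ii) If the quadratic form $\langle U,V\rangle$ is negative at some element of $\mathcal D^\perp$, then adding a large multiple of that element moves any pair into $\mathcal C_k$. Otherwise $\mathcal D^\perp$ meets the subspace $\{(U,-U):U\in\mathcal S^k\}\subseteq\mathcal C_k$ only at zero. Both subspaces have dimension at least $k(k+1)/2$, so their sum is the whole space.

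For sharpness, take $\mathcal D^\perp=\{(U,U):U_{11}=0\}$. The form is at least $1$ on $(I,I)+\mathcal D^\perp$. □

Proposition 2.2 now gives the following.

**Corollary 4.1** *A W-stationary point of (1) is M-stationary if $\dim\ker h'(\bar z)<2|\beta|$. It is C-stationary if $\dim\ker h'(\bar z)\le|\beta|(|\beta|+1)/2$. Neither bound can be increased for any $|\beta|\ge1$, even for linear data.*

## 5 Collapse for data in a Jordan algebra

For structured data the collapse can persist when the dimension is of order $k^2$. The C-stationary condition collapses on $\mathcal L\times\mathcal L$ for every proper subspace $\mathcal L$ of $\mathcal S^k$: add a large multiple of $(\Delta,-\Delta)$ with $0\ne\Delta\in\mathcal L^\perp$. For M-stationarity we have the following classification.

**Theorem 5.1** *Let $k\ge1$ and let $\mathcal L\subseteq\mathcal S^k$ be a Jordan algebra. Then $\mathcal M_k$ collapses on $\mathcal L\times\mathcal L$ if and only if no subspace $F\subseteq\mathbb R^k$ satisfies either of the conditions*

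(a) *$\dim F>k/2$ and $\mathcal S(F)\subseteq\mathcal L$;*

(b) *$\dim F=k/2$ and $\mathcal S(F)+\mathcal S(F^\perp)\subseteq\mathcal L$.*

*Proof* "$\Longrightarrow$" Suppose that $\mathcal M_k$ collapses. Under (a), there is $(U,V)\in\mathcal M_k$ whose compressions to $F$ both equal the identity. Then $n_+(U)+n_+(V)>k$, contrary to Proposition 2.1.

Under (b), let $D$ act as $I$ on $F$ and as $-I$ on $F^\perp$. There is $(U,V)\in\mathcal M_k$ such that $U$ and $V$ have the same two diagonal blocks as $D$. Then $DU$ and $DV$ both have symmetric part $I$. By Proposition 2.1, $VUx=-\sigma x$ for some real $x\ne0$ and $\sigma\ge0$. The vector $y=Ux$ satisfies $x^\top Dy=\|x\|^2$, so $y\ne0$. But

$$
\|y\|^2=y^\top DVy=-\sigma\,y^\top Dx\le0,
$$

a contradiction.

"$\Longleftarrow$" Call $\mathcal L$ *thin* if neither (a) nor (b) occurs, or if $k=0$. We prove by induction that every thin $\mathcal L$ has an admissible $\mathcal T$ with $\mathcal T\cap(\mathcal L\times\mathcal L)=\{0\}$. By (6), this suffices. For $k\le1$ a thin algebra is zero, so let $k\ge2$.

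Call two vectors $a,b$ *separated* if $a^\top Xb=0$ for all $X\in\mathcal L$. Applying this to $X^2$ shows that $Xa\perp Xb$. We use Proposition 3.2 with pairwise separated $p,q,w$, to be chosen below. Let $(X,Y)\in\mathcal T\cap(\mathcal L\times\mathcal L)$. Taking inner products in (7) gives

$$
\tau=p^\top Xp=-q^\top Xq=-q^\top Yq,\qquad \tau\|w\|^2=0. \tag{8}
$$

If $\tau=0$, then $Xp-Xq$ and $Yp+Yq+Yw$ are vanishing sums of orthogonal vectors. Consequently

$$
Xp=Xq=Yp=Yq=Yw=0,\qquad (R^\top XR,R^\top YR)\in\mathcal T'\cap(\mathcal L'\times\mathcal L'), \tag{9}
$$

where $\mathcal L'=\{R^\top XR:X\in\mathcal L,\ Xp=Xq=0\}$ is a Jordan algebra of order $k-2$. So the induction step is complete whenever (8) forces $\tau=0$ and $\mathcal L'$ is thin.

Decompose $\mathcal L$ as in Proposition 2.3, with the dimensions $b_i=\dim F_i$ ordered so that $k/2\ge b_1\ge\dots\ge b_m$. Every rank one matrix in $\mathcal L$ has its range in one of $F_1,\dots,F_m$. Hence a nonzero $F$ with $\mathcal S(F)\subseteq\mathcal L$ lies in one of these spaces. We regard $\mathcal L'$ as acting on $\{p,q\}^\perp$.

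*Case 1: $m=0$.* Take $(p,q,w)=(r,r',0)$. By (5) and (8), $\tau=-\tau$. The algebra $\mathcal L'$ has no rank one matrices, so it is thin.

*Case 2: $m=1$.* Take a unit vector $p\in F_1$. If $k=2$, then $F_0$ is a line and $\mathcal L_0=\{0\}$. A unit vector $q\in F_0$ and $w=0$ give $\tau=0$, and $\mathcal L'$ has order zero. If $k\ge3$, then $\dim F_0\ge2$, and $(q,w)=(r,r')$ gives $\tau=0$. All rank one matrices of $\mathcal L'$ have range in $F_1\cap p^\perp$, whose dimension is at most $(k-2)/2$. Thus $\mathcal L'$ is thin.

*Case 3: $m\ge2$.* Thinness implies $F_1+F_2\ne\mathbb R^k$, so $k\ge3$. Take unit vectors $p\in F_1$, $q\in F_2$ and $w\perp F_1+F_2$. Then $\tau=0$.

*Case 3.1: $k\ge5$.* The spaces $F_1\cap p^\perp$, $F_2\cap q^\perp$, $F_3,\dots,F_m$ have dimension at most $(k-2)/2$, because $b_i\le\lfloor k/3\rfloor$ for $i\ge3$. So (a) fails for $\mathcal L'$. If (b) held, then $F_0$ would be zero and exactly two of the listed spaces would be nonzero, each of dimension at least $2$. One of them would be $F_3$. But then $b_1\ge b_2\ge b_3\ge2$, and three of them would be nonzero. Hence $\mathcal L'$ is thin.

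*Case 3.2: $k=3$.* Take $R=w$ and $\mathcal T'=\{0\}\times\mathbb R$, which is admissible by Proposition 3.1. Then (9) gives $X=Y=0$.

*Case 3.3: $k=4$.* Here $(b_1,b_2)$ is $(2,1)$ or $(1,1)$. In both cases $\mathcal L$ is contained in a full block diagonal algebra with block sizes $2,1,1$, and we may assume that it equals this algebra. Let the columns of $R$ be a unit vector of $F_1\cap p^\perp$ and $w$, so that $\mathcal L'$ is the diagonal algebra of order two. Let $\mathcal T'$ be the subspace (7) of order two built from $(e_1,e_2,0)$. By (8), its scalar at the pair $(R^\top XR,R^\top YR)$ is $-w^\top Yw$, which vanishes by (9). Applying (9) in order two shows that this pair is zero. Hence $X=Y=0$. □

Suppose that $m$ complementarity constraints $(G_i,H_i)$ are merged into $G=\operatorname{Diag}(G_1,\dots,G_m)$ and $H=\operatorname{Diag}(H_1,\dots,H_m)$. Eigenvectors may be chosen inside the blocks, and (2) is entrywise. So merging does not change W-stationarity.

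**Corollary 5.1** *Let $b_1,\dots,b_m$ be nonnegative integers with sum $k\ge1$. The following are equivalent.*

(i) *For all problem data, every W-stationary point with $\dim\ker(G_i(\bar z)+H_i(\bar z))=b_i$ for each $i$ is M-stationary for the merged problem.*

(ii) *At least three of the $b_i$ are positive, and $\max_i b_i\le k/2$.*

*Proof* Apply Theorem 5.1 and Proposition 2.2 to $\mathcal L=\mathcal S^{b_1}\oplus\dots\oplus\mathcal S^{b_m}$. The problem constructed in Proposition 2.2 is itself a merged problem. Constraints with $b_i=0$ can be added to it as the constant pair $(1,0)$. □

**Corollary 5.2** *Suppose that $G$ and $H$ arise from complex Hermitian matrices through $K+\mathrm iL\mapsto\begin{bmatrix}K&-L\\L&K\end{bmatrix}$. Then every W-stationary point of (1) is M-stationary.*

*Proof* The data commute with the orthogonal matrix representing multiplication by $\mathrm i$, which therefore preserves $\ker A$. The symmetric operators on $\ker A$ that commute with it form a Jordan algebra $\mathcal L$, and $\mathcal D(\bar z)\subseteq\mathcal L\times\mathcal L$. All elements of $\mathcal L$ have even rank, so $\mathcal L$ is thin. □

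## 6 Exact form of the optimality conditions for MPCC via SDCMPCC

Consider an MPCC with constraints $0\le G_i(z)\perp H_i(z)\le0$, and its *lift* (1) with $G=\operatorname{Diag}(G_i)$ and $H=\operatorname{Diag}(H_i)$. We may take $P=I$, so $\beta$ is the set of biactive indices.

A weak multiplier of the MPCC is a W-multiplier with diagonal $\Gamma^G,\Gamma^H$. Write $(u,v)\in\mathbb R^k\times\mathbb R^k$ for its biactive part. The classical C-stationary condition requires $u_iv_i\le0$ for all $i$ [11]. The classical M-stationary condition requires, for each $i$, that $u_iv_i=0$ or $u_i<0<v_i$.

Off-diagonal entries do not enter (4). Hence a point is $\mathcal K$-stationary for the lift if and only if some weak multiplier of the MPCC has its biactive part in

$$
\operatorname{diag}\mathcal K=\{(\operatorname{diag}U,\operatorname{diag}V):(U,V)\in\mathcal K\}.
$$

For $k=1$ the lifted and classical conditions agree.

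**Theorem 6.1** *We have $\operatorname{diag}\mathcal C_k=\mathbb R^k\times\mathbb R^k$ for $k\ge2$, and $\operatorname{diag}\mathcal M_k=\mathbb R^k\times\mathbb R^k$ for $k\ge3$. Moreover,*

$$
\operatorname{diag}\mathcal M_2=\{(u,v):\ u_1u_2>0\ \text{ or }\ v_1v_2>0\ \text{ or }\ u^\top v\le0\}. \tag{10}
$$

*Proof* The first two statements follow from Sect. 5, applied to the diagonal algebra.

Let $(U,V)\in\mathcal M_2$ have diagonals with $u_1u_2\le0$ and $v_1v_2\le0$. Then $\det(VU)\ge U_{12}^2V_{12}^2$, and Proposition 2.1 gives

$$
u^\top v+2U_{12}V_{12}=\operatorname{tr}(VU)\le-2\sqrt{\det(VU)}\le-2|U_{12}V_{12}|.
$$

Thus $u^\top v\le0$, which proves one inclusion in (10).

For the other, suppose first that

$$
(u_1-u_2)(v_1-v_2)\le0. \tag{11}
$$

Set $U_{12}=-(u_1+u_2)/2$ and $V_{12}=(v_1+v_2)/2$. In the basis $(1,1)/\sqrt2,\ (1,-1)/\sqrt2$ we have $\widetilde U_{11}=\widetilde V_{22}=0$ and $\widetilde U_{12}\widetilde V_{12}\le0$. If this product is negative, (2) holds with $\lambda=(|\widetilde V_{12}|,-|\widetilde U_{12}|)$. The case of a zero product follows because $\mathcal M_2$ is closed.

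If $u_1u_2>0$ or $v_1v_2>0$, a diagonal congruence makes $u_1=u_2$ or $v_1=v_2$, and (11) applies. In the remaining case $u=\epsilon(|u_1|,-|u_2|)$ and $v=\epsilon'(|v_1|,-|v_2|)$ for some signs $\epsilon,\epsilon'$, and $u^\top v\le0$. If the signs differ, (11) holds. If they agree, then $u_1v_1=u_2v_2=0$. The pair $(\operatorname{Diag}u,\operatorname{Diag}v)$ then satisfies (2), with $\lambda_i=1$ where $u_i=0$ and $\lambda_i=-1$ elsewhere. □

The example in [2, Sect. 8] has $k=2$ and $v=(1/2,1/8)$. It falls under the second alternative in (10).

**Example 6.1** Let $k\ge2$, and minimize $\mathbf 1^\top(y-x)$ subject to $\mathbb R^k_+\ni x\perp y\in\mathbb R^k_-$. The origin is the unique global *maximizer*. Its only weak multiplier is $(\mathbf 1,-\mathbf 1)$, so it is not M-stationary in the classical sense. Nevertheless it is M-stationary for the lift, with

$$
U=\frac{kI-\mathbf 1\mathbf 1^\top}{k-1},\qquad V=-\mathbf 1\mathbf 1^\top .
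$$

Indeed, (2) holds when $A$ acts as $I$ on $\mathbb R\mathbf 1$ and as $-I$ on $\mathbf 1^\perp$.

## 7 Lower bounds for other multiplier rules

We now ask whether another rule could avoid the loss found in Sect. 6.

**Definition 7.1** A rule $\mathcal K$ of order $k$ is *valid* if, for every SDCMPCC with linear data, every global minimizer with $|\beta|=k$ and no singular C-multiplier is $\mathcal K$-stationary. It is *congruence invariant* if it is invariant under (3) for all invertible $B$.

Validity asks for less than the conclusions of [2, Theorems 6.1 and 7.1]. Thus $\mathcal M_k$ and $\mathcal C_k$ are valid and congruence invariant. We assume neither that $\mathcal K$ is closed nor that it is a cone.

The lower bound needs two auxiliary results. The first is the usual argument on a single branch. The second prescribes the diagonals in one congruence orbit.

**Proposition 7.1** *The rules $\mathcal S^k_-\times\mathcal S^k$ and $\mathcal S^k\times\mathcal S^k_+$ are valid and congruence invariant.*

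*Proof* See the Appendix. □

**Proposition 7.2** *Let $k\ge2$ and $a<1$. Let $u<0$, and let $v$ have a negative entry. Then some pair congruent to $(\operatorname{Diag}(a,-I_{k-1}),\operatorname{Diag}(-1,I_{k-1}))$ has diagonals $(u,v)$.*

*Proof* See the Appendix. □

**Theorem 7.1** *Let $k\ge2$. Every valid congruence invariant rule $\mathcal K$ of order $k$ satisfies*

$$
\operatorname{diag}\mathcal K\supseteq\{(u,v):u<0\}\qquad\text{or}\qquad\operatorname{diag}\mathcal K\supseteq\{(u,v):v>0\}. \tag{12}
$$

*Conversely, the closure of each of these two sets equals $\operatorname{diag}\mathcal K$ for some valid congruence invariant rule.*

*Proof* The converse is Proposition 7.1. Let $\mathcal K$ be valid and congruence invariant.

If $U\preceq0\preceq V$, then the origin minimizes $-\langle U,X\rangle-\langle V,Y\rangle$ over $\Omega_k$. This problem has no singular multiplier, and its only W-multiplier is $(U,V)$. Hence $\mathcal K\supseteq\mathcal S^k_-\times\mathcal S^k_+$.

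Next put $D=\operatorname{Diag}(-1,2I_{k-1})$ and consider

$$
\min\ \langle D,X-Y\rangle\quad\text{s.t.}\quad X_{11}+Y_{11}=0,\quad (X,Y)\in\Omega_k. \tag{13}
$$

At a feasible point let $s=X_{11}=-Y_{11}\ge0$. From $(XY)_{11}=0$ and semidefiniteness we obtain

$$
s^2=\sum_{j\ge2}X_{1j}Y_{1j}\le s\sum_{j\ge2}\sqrt{X_{jj}|Y_{jj}|}\le\frac s2\sum_{j\ge2}(X_{jj}-Y_{jj}).
$$

So $2s\le\sum_{j\ge2}(X_{jj}-Y_{jj})$, the objective is nonnegative, and the origin is a global minimizer. A singular C-multiplier would have $\Gamma^G=\Gamma^H=-\lambda^he_1e_1^\top$ and $(\lambda^h)^2\le0$, so there is none. The W-multipliers at the origin are

$$
U_t=\operatorname{Diag}(t+1,-2I_{k-1}),\qquad V_t=\operatorname{Diag}(t-1,2I_{k-1}),\qquad t=-\lambda^h\in\mathbb R.
$$

By validity, $(U_t,V_t)\in\mathcal K$ for some $t$.

Suppose that $t\le0$. The congruence by $\operatorname{Diag}(\sqrt{(1-t)/2},I_{k-1})$ maps this pair to

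$$
2\big(\operatorname{Diag}(a,-I_{k-1}),\operatorname{Diag}(-1,I_{k-1})\big),\qquad a=(1-t^2)/4<1.
$$

Proposition 7.2, applied to $(u/2,v/2)$, shows that $(u,v)\in\operatorname{diag}\mathcal K$ whenever $u<0$ and $v$ has a negative entry. The pairs with $u<0\le v$ are covered by $\mathcal S^k_-\times\mathcal S^k_+$. This proves the first inclusion in (12).

If $t>0$, consider $\{(-V,-U):(U,V)\in\mathcal K\}$. This set is congruence invariant, and it contains $\mathcal S^k_-\times\mathcal S^k_+$ and $(U_{-t},V_{-t})$. The same argument applied to it gives the second inclusion for $\mathcal K$. □

The condition $u\le0$ is the KKT condition of the single branch on which $H_i=0$ for every biactive $i$. Likewise $v\ge0$ belongs to the branch on which $G_i=0$ for every biactive $i$. Both are instances of A-stationarity [4]. Thus, for one of these two branches, the rule accepts every KKT point of the branch that has strictly signed biactive multipliers, whatever happens on the other $2^k-1$ branches.

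**Corollary 7.1** *For every valid congruence invariant rule $\mathcal K$ of order $k\ge2$, there is a linear MPCC with linearly independent constraint gradients and a feasible point that is $\mathcal K$-stationary for the lift but not C-stationary for the MPCC.*

*Proof* By (12), $\operatorname{diag}\mathcal K$ contains $(u,v)=\epsilon(\mathbf 1,\mathbf 1)$ for some sign $\epsilon$. Minimize $-u^\top x-v^\top y$ subject to $\mathbb R^k_+\ni x\perp y\in\mathbb R^k_-$. The only weak multiplier at the origin is $(u,v)$, and $u_iv_i=1$. □

Our last result needs neither validity nor congruence invariance. It covers every rule that accepts the classical M-multipliers when they are written as diagonal matrices.

**Theorem 7.2** *Let $k\ge5$. If a rule $\mathcal K$ of order $k$ contains every pair of diagonal matrices with product zero, then $\operatorname{diag}\mathcal K=\mathbb R^k\times\mathbb R^k$.*

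*Proof* Symmetric matrices with $UV=0$ commute. By orthogonal invariance, every such pair lies in $\mathcal K$. We construct one with given diagonals $(u,v)$. If $v=0$, take $(\operatorname{Diag}u,0)$.

Otherwise choose $R\in\mathbb R^{k\times2}$ with nonzero rows satisfying $R_{i1}R_{i2}=v_i$. Choose the rows with $v_i\ne0$ pairwise nonparallel, and let the others alternate between $(1,0)$ and $(0,1)$. Each class of parallel rows has at most $\lfloor k/2\rfloor\le k-3$ members. Put

$$
V=\tfrac12R\begin{bmatrix}0&1\\1&0\end{bmatrix}R^\top,\qquad F=\ker R^\top .
$$

Then $\operatorname{diag}V=v$, and $UV=0$ for all $U\in\mathcal S(F)$. It remains to show that $\operatorname{diag}$ maps $\mathcal S(F)$ onto $\mathbb R^k$.

Let $D$ be a diagonal matrix orthogonal to $\mathcal S(F)$, so that $DF\subseteq\operatorname{range}R$. Fix $i$. The other $k-1\ge4$ rows contain two disjoint linearly independent pairs. This is clear if no two of them are parallel. Otherwise, pair two rows of one class with two rows outside that class.

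Expressing row $i$ through the first pair gives $x\in F$ with $x_i=1$ that vanishes at the indices of the second pair. Then $Dx=R\xi$ vanishes at those indices too, so $\xi=0$ and $D_{ii}=0$. Hence $D=0$, as required. □

**Remark 7.1** The lower bounds concern rules that examine only the kernel blocks of a multiplier. They do not cover conditions that also use directions of the particular problem, such as linearized M-stationarity [5]. When the data are block diagonal, the loss can also be avoided by keeping the blocks as separate constraints.

## 8 Appendix

*Proof of Proposition 2.3* If $X,Y\in\mathcal L$, then $XY+YX\in\mathcal L$ by polarization. It follows that $XYX$ and all positive powers of $X$ lie in $\mathcal L$. So do the spectral projectors of $X$ for its nonzero eigenvalues.

Suppose that $xx^\top\in\mathcal L$ with $x\ne0$, and put $F=\mathcal Lx$. Then $x\in F$. Since $(Xx)(Xx)^\top=Xxx^\top X$, we have $\mathcal S(F)\subseteq\mathcal L$. Given $y\in F$, choose $K\in\mathcal S(F)$ with $Kx=y$. For $X\in\mathcal L$,

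$$
Xy=(XK+KX)x-KXx\in F.
$$

Thus $F$ is invariant, and $\mathcal L=\mathcal S(F)\oplus(\mathcal L\cap\mathcal S(F^\perp))$. Repeating this step gives the decomposition.

If $\mathcal L_0=\{0\}$, any orthonormal pair in $F_0$ satisfies (5). Otherwise let $C\in\mathcal L_0$ be a nonzero orthogonal projector of least rank. Its rank is at least two. For $X\in\mathcal L$, the matrix $CXC$ lies in $\mathcal L_0$. Its spectral projectors for nonzero eigenvalues have range inside that of $C$, so they equal $C$. Hence $CXC\in\mathbb RC$, and any orthonormal pair in the range of $C$ satisfies (5). □

*Proof of Proposition 7.1* Congruence invariance is clear. Let $\bar z$ be a minimizer with no singular C-multiplier, and hence no singular M-multiplier. By [2, Propositions 2.1–2.3], the following penalty is exact: for some $\mu>0$, the point $(\bar z,g(\bar z),G(\bar z),H(\bar z))$ locally minimizes

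$$
f(z)+\mu\big\|(h(z),\ g(z)-\eta,\ G(z)-X,\ H(z)-Y)\big\|
$$

over $z\in Z$, $\eta\in-\mathcal Q$ and $(X,Y)\in\Omega_n$.

Let $\Pi$ denote projection onto the positive semidefinite cone. By [12, Theorem 4.7], the directional derivative $X'=\Pi'(A;W)$ exists. In the basis $P$, it agrees with $\widetilde W$ on the $\alpha\alpha$ and $\alpha\beta$ blocks, vanishes on the $\beta\gamma$ and $\gamma\gamma$ blocks, and satisfies

$$
\widetilde X'_{\beta\beta}=\Pi(\widetilde W_{\beta\beta}),\qquad
\widetilde X'_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\widetilde W_{ij}\quad(i\in\alpha,\ j\in\gamma).
$$

The pairs $(X',W-X')$ with $\widetilde W_{\beta\beta}\succeq0$ therefore form a convex cone $\mathcal B$ of derivatives of curves in $\Omega_n$. Its polar consists of the pairs $(U,V)$ satisfying (2) and $\widetilde U_{\beta\beta}\preceq0$.

Differentiating the penalty function gives

$$
f'(\bar z)d+\mu\big\|(h'(\bar z)d,\ g'(\bar z)d-\eta',\ G'(\bar z)d-X',\ H'(\bar z)d-Y')\big\|\ge0
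$$

for all $d\in Z$, all $\eta'$ tangent to $-\mathcal Q$ at $g(\bar z)$, and all $(X',Y')\in\mathcal B$. Write the second term as a maximum of inner products over a ball of radius $\mu$. By the minimax theorem, one element $(\lambda^h,\lambda^g,\Gamma^G,\Gamma^H)$ of this ball makes the resulting linear function nonnegative for all these arguments. This element is a W-multiplier with $\widetilde\Gamma^G_{\beta\beta}\preceq0$.

Replacing $(G,H)$ by $(-H,-G)$ gives the second rule. □

*Proof of Proposition 7.2* By a permutation and a diagonal congruence, we may assume that $u=-\mathbf 1$ and $v_k<0$.

First let $k=2$. Put $\delta_0=\max\{-v_1,-v_2,-v_1v_2\}>0$. For $\delta\ge\delta_0$ and $\epsilon=\pm1$ define

$$
s=\epsilon\sqrt{\delta+v_1v_2},\qquad
V=\begin{bmatrix}v_1&s\\s&v_2\end{bmatrix},\qquad
w=\begin{bmatrix}\sqrt{1+v_2/\delta}\\ \sqrt{1+v_1/\delta}\end{bmatrix},\qquad
U=-V^{-1}-ww^\top .
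$$

Then $\det V=-\delta$, $\operatorname{diag}U=-\mathbf 1$, and

$$
w^\top Vw=v_1+v_2+\frac{2v_1v_2}{\delta}+\frac{2\epsilon}{\delta}\sqrt{(\delta+v_1v_2)(\delta+v_1)(\delta+v_2)}.
$$

The two continuous branches agree at $\delta_0$ and tend to $+\infty$ and $-\infty$ as $\delta\to\infty$. So we can choose $\delta$ and $\epsilon$ with $w^\top Vw=a-1<0$. Since $V$ is indefinite, there is an invertible $B$ with first column $w/\sqrt{1-a}$ such that $B^\top VB=\operatorname{Diag}(-1,1)$. It follows that

$$
U=B\big(\operatorname{Diag}(1,-1)-(1-a)e_1e_1^\top\big)B^\top=B\operatorname{Diag}(a,-1)B^\top .
$$

Thus $(U,V)=B\cdot(\operatorname{Diag}(a,-1),\operatorname{Diag}(-1,1))$.

For $k>2$ we fix one coordinate at a time, as in the usual proofs of the Schur–Horn theorem. Apply the case just proved to the first two coordinates, with target diagonals $(-1,-1)$ and $(v_1,-1)$. The principal submatrices on the coordinates $2,\dots,k$ are then $\operatorname{Diag}(-1,-I_{k-2})$ and $\operatorname{Diag}(-1,I_{k-2})$. By induction, with $a=-1$, a congruence $\operatorname{Diag}(1,B')$ gives them the remaining prescribed diagonals. It leaves the two $(1,1)$ entries unchanged. □
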